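# What Does a Missing Value Cost?

Claude

*Autonomous unpublished manuscript*

# The Least Common Subsumer for Partial Attributes

## Abstract

In Description Logics with same-as equalities, attributes can be read as total or as partial functions. Küsters and Borgida (2001) showed that total attributes make the least common subsumer (lcs) behave badly. They recommended partial attributes, for which they stated that the lcs of two CLASSIC⁻ concepts can be computed in polynomial time. We ask whether partial attributes can ever be the more expensive choice. They can, and the polynomial bound is false: the lcs of two concepts of size $n$ has worst-case size $2^{\Theta(n\log n)}$. The lower bound needs only two attributes, and it is attained by concepts whose lcs for total attributes has polynomial size. A better representation does not remove the difficulty. If the set of attributes is part of the input, it is EXPTIME-complete to decide whether the lcs of two concepts, conjoined with a single equality, is subsumed by a given concept. When lcs operations are nested, the result can be of doubly exponential size, and subsumption becomes 2EXPTIME-complete.

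## 1. Introduction

Description Logics (DLs) describe classes of individuals by terms, called *concept descriptions*. The constructors of the CLASSIC language were chosen so that subsumption between descriptions can be decided in polynomial time (Borgida & Patel-Schneider, 1994). One of them is the *same-as equality* $u\downarrow v$, which states that two chains of functional relationships, or *attributes*, lead to the same individual. Disjunction is not among them.

### 1.1 Least Common Subsumer

The usual substitute for a disjunction $C\sqcup D$ is the *least common subsumer* $lcs(C,D)$, the most specific description in the language that subsumes both $C$ and $D$ (Cohen, Borgida, & Hirsh, 1992). Replacing disjunctions in this way is known as *vivification* (Borgida & Etherington, 1989). It gives up information in the hope of keeping later reasoning cheap. The lcs is also the basic step of the learning algorithms of Cohen and Hirsh (1994) and Frazier and Pitt (1996).

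Several causes of large least common subsumers are known. With same-as, the lcs of a long *sequence* of descriptions can be exponential (Cohen et al., 1992). In the language $\mathcal{ALE}$, which has existential restrictions, two descriptions suffice (Baader, Küsters, & Molitor, 1999). Baader and Turhan (2002) showed that, with existential restrictions, abbreviating subterms does not always help.

### 1.2 Total vs. Partial Attributes

Küsters and Borgida (2001), cited below as KB, found a further cause. If attributes are total functions, the lcs of two descriptions may be exponential or may not exist. For partial functions, they proved that the lcs always exists in the large fragment CLASSIC⁻ and is given by a product of graphs. They concluded that it can be computed in polynomial time (KB, Corollary 2).

The opposite comparison does not seem to have been considered. *Can allowing an attribute to have no value make the lcs harder to write down, or hard to reason with?* The following two descriptions, where $X$ is arbitrary, suggest that it can:

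$$
\begin{aligned}
\mathsf{SharedLine}&:=(\mathsf{home}\circ\mathsf{phone}\downarrow\mathsf{office}\circ\mathsf{phone})\sqcap\forall\mathsf{home}.\forall\mathsf{phone}.X,\\
\mathsf{HomeWorker}&:=(\mathsf{home}\downarrow\mathsf{office})\sqcap\forall\mathsf{home}.\forall\mathsf{phone}.X.
\end{aligned}
$$

With total attributes the first subsumes the second, and so it is their lcs. With partial attributes a home worker may have no phone, and neither equality survives. The lcs is then

$$(\mathsf{home}\downarrow\mathsf{home})\sqcap(\mathsf{office}\downarrow\mathsf{office})\sqcap\forall\mathsf{home}.\forall\mathsf{phone}.X\sqcap\forall\mathsf{office}.\forall\mathsf{phone}.X .$$

Each input mentions $X$ once, but the lcs mentions it twice. This paper determines the cost of such copying.

### 1.3 New Results

First, we show that with partial attributes the lcs of two CLASSIC⁻ descriptions of size $n$ has worst-case size $2^{\Theta(n\log n)}$. The lower bound holds for every description equivalent to the lcs, so Corollary 2 of KB is false. Their product does represent the lcs, and we use it throughout, but it is not of polynomial size. On our examples, making the attributes total reduces the lcs to polynomial size.

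Second, we show that the cost is not only one of notation. The lcs of two descriptions can be written in polynomial size with abbreviations, and on its own it can be compared with any description in polynomial time. In a vivified knowledge base, however, it is combined with other information. We prove that deciding $E\sqcap lcs(C,D)\sqsubseteq F$ is EXPTIME-complete, even if $E$ and $F$ are single equalities. The corresponding question about $C\sqcup D$ takes two polynomial-time subsumption tests.

Third, we consider nested lcs operations, which arise when every disjunction in a description is vivified. The result can be doubly exponential, and subsumption is 2EXPTIME-complete. In the fragment where we prove hardness, the problem with the disjunctions left in place is in coNP.

All lower bounds use only same-as, conjunction, and value restrictions on attributes. The first needs two attributes. In the second and third, the number of attributes grows with the input.

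Section 2 fixes notation. Section 3 recalls the graph product and derives three rules for calculating with it. Section 4 treats the size of the lcs, and Section 5 the complexity of reasoning with it.

## 2. Formal Preliminaries

We begin with the languages under study. A *chain* is a finite word of attributes, and $\varepsilon$ is the empty chain.

**Definition 1** *CLASSIC⁻ descriptions are built from concept names, $\top$, number restrictions $\ge n\,r$ and $\le n\,r$ on roles, and equalities $u\downarrow v$ between chains. The constructors are conjunction $C\sqcap D$ and value restriction $\forall r.C$, where $r$ is a role or an attribute. The sublanguage $\mathcal S$ has only equalities and conjunction. The sublanguage $\mathcal S^\forall$ adds value restrictions on attributes to $\mathcal S$.*

An interpretation $\mathcal I$ maps concept names to sets, roles to binary relations, and attributes to *partial* functions. Chains are applied from left to right. An individual is an instance of $u\downarrow v$ if both chains are defined at it and have the same value. It is an instance of $\forall r.C$ if all its $r$-fillers, of which there may be none, are instances of $C$. The other constructors have their usual meaning.

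Subsumption $C\sqsubseteq D$ means that $C^{\mathcal I}\subseteq D^{\mathcal I}$ for all $\mathcal I$, and $\equiv$ is mutual subsumption. A subscript $t$ restricts these notions to interpretations with total attributes. Attributes are partial everywhere except in Proposition 1.

**Definition 2** *A CLASSIC⁻ description $L$ is the lcs of $C$ and $D$ if it subsumes both and is subsumed by every CLASSIC⁻ description that subsumes both.*

The size $|C|$ is the number of symbols in $C$. We write $\prod$ for iterated conjunction, $\forall a_1\cdots a_l.C$ for $\forall a_1\ldots\forall a_l.C$, and $\bot$ for an inconsistent description. In $\mathcal S$, we let $\top$ stand for $\varepsilon\downarrow\varepsilon$.

A description is *over* a finite set $\Sigma$ if all its attributes belong to $\Sigma$. We put

$$U_\Sigma:=\prod_{a\in\Sigma}(\varepsilon\downarrow a).$$

An instance of $U_\Sigma$ is fixed by all chains over $\Sigma$. Hence, for every $\mathcal S^\forall$-description $C$ over $\Sigma$,

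$$U_\Sigma\sqsubseteq C\qquad\text{and}\qquad lcs(C,U_\Sigma)\equiv C. \tag{1}$$

## 3. Calculating with the LCS

In this section we state the results of KB that we need, and draw three consequences from them.

### 3.1 Description Graphs

A *description graph* is a rooted graph whose edges, the *a-edges*, are labeled with attributes. They stand for values that must exist, and two paths with the same endpoints stand for an equality. A node may also carry concept names and *r-edges*. An r-edge has a role or attribute as its label, bounds on the number of fillers, and a nested description graph that describes these fillers. A special *incoherent* graph stands for $\bot$. Nodes that cannot be reached from the root are discarded.

We call the outermost graph and each nested graph a *layer*. The layers form a tree, in which each nested layer is entered by exactly one r-edge. The *depth* of a graph is the height of this tree. Its *size* is the number of nodes, edges, and occurrences of concept names in all layers.

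In a *canonical* graph, each node has at most one outgoing edge, of either kind, with a given label. The *trace* of a chain starts at the root and follows these edges, where an r-edge leads to the root of its nested graph.

**Fact 1** (KB, Sections 3.2–3.5) *Every description $C$ has an equivalent canonical graph $G_C$ of size $O(|C|)$. Graphs can be made canonical in polynomial time, by rules that increase neither size nor depth. The translations between descriptions and graphs take polynomial time.*

**Fact 2** (KB, Theorem 3 and Corollary 1) *Whether $C\sqsubseteq D$ is decided in polynomial time by a recursion on $D$ that compares subterms of $D$ with nodes of $G_C$ or $G_\top$. In particular, suppose that $C\not\sqsubseteq\forall w.\bot$ and that $u,v$ are not both empty. Then $C\sqsubseteq\forall w.(u\downarrow v)$ iff the trace of $w$ in $G_C$ exists and ends in a node from which $u$ and $v$ label paths of a-edges with a common end.*

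The *product* $G_1\times G_2$ has pairs of nodes as its nodes and the pair of roots as its root. A pair carries the concept names common to its components. Two equally labeled edges leaving the components give one edge of the product:

- If both are a-edges, the result is an a-edge to the pair of their targets.
- Otherwise, the result is an r-edge with the weaker bounds and the nested graph $G_1'\times G_2'$. If the $i$-th edge is an r-edge, $G_i'$ is its nested graph. If it is an a-edge, $G_i'$ is $G_i$ rooted at its target.

Every nested product is a fresh copy. The product of $G$ with the incoherent graph is $G$.¹

**Fact 3** (KB, Theorem 4) *The graph $G_C\times G_D$ is equivalent to $lcs(C,D)$.*

¹ This is the intended reading of Definition 8 of KB, which taken literally would drop the a-edges of $G$. Similarly, we apply their normalization rule 6 only to nested graphs without a-edges. Neither point arises for graphs of $\mathcal S^\forall$-descriptions.

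### 3.2 Three Rules

All descriptions in this subsection belong to $\mathcal S^\forall$. By Fact 3, so do their least common subsumers, up to equivalence. The first rule lets us compute several of them side by side.

**Lemma 1** *For distinct attributes $p_1,\dots,p_l$,*

$$lcs\Big(\prod_j\forall p_j.C_j,\ \prod_j\forall p_j.D_j\Big)\equiv\prod_j\forall p_j.lcs(C_j,D_j).$$

*This remains true if conjuncts $p_j\downarrow p_j$ are added to the first argument.*

**Proof.** For each $j$, the root of the first graph has a $p_j$-edge to the root of $G_{C_j}$. It is an a-edge if $p_j\downarrow p_j$ is present, and an r-edge otherwise. The root of the second graph has r-edges to the graphs $G_{D_j}$. The product is therefore one node with r-edges to the graphs $G_{C_j}\times G_{D_j}$. □

The second rule is the copying seen in the introduction. For a finite nonempty set $W$ of chains, choose $w_0\in W$ and define

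$$link(W,z,K):=\prod_{w\in W}(wz\downarrow w_0z)\ \sqcap\ \forall w_0z.K .$$

This says that all chains $wz$ lead to one instance of $K$. It contains $K$ only once.

**Lemma 2** *Let $H$ be equivalent to an $\mathcal S$-description over $\Sigma$, let $H\sqsubseteq w\downarrow w$ for all $w\in W$, and let $z\notin\Sigma$. Then*

$$lcs\big(H\sqcap link(W,z,K),\ U_\Sigma\sqcap\forall z.K'\big)\equiv H\sqcap\prod_{w\in W}\forall wz.lcs(K,K').$$

**Proof.** The first canonical graph consists of disjoint copies of $G_H$ and $G_K$. From each node of $G_H$ reached by a chain in $W$, an a-edge labeled $z$ leads to the root of $G_K$. The second graph has one node, with a loop for each attribute in $\Sigma$ and an r-edge labeled $z$ to $G_{K'}$. Hence the outermost layer of the product is a copy of $G_H$, and each node reached by a chain in $W$ has an r-edge labeled $z$ to its own copy of $G_K\times G_{K'}$. □

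The third rule removes auxiliary attributes.

**Definition 3** *Let $T$ be over $\Sigma$. Then $P$ is a* conservative extension *of $T$ relative to $\Sigma$ if $P\sqsubseteq T$ and every instance of $T$ can be made an instance of $P$ by modifying the interpretation. The modification may add individuals and reinterpret attributes, but it must leave the attributes in $\Sigma$ unchanged on the old individuals.*

**Lemma 3** *If $P$ is a conservative extension of $T$ relative to $\Sigma$, and $X$ is over $\Sigma$, then $lcs(P,X)\equiv lcs(T,X)$. In particular, $lcs(P,U_\Sigma)\equiv T$.*

**Proof.** Every edge label of $G_P\times G_X$ occurs in $G_X$, so $L:=lcs(P,X)$ can be taken over $\Sigma$. An instance of $T$ becomes an instance of $P$, and hence of $L$, by a modification that does not affect its membership in $L$. Thus $T\sqsubseteq L$, which gives $lcs(T,X)\sqsubseteq L$. The converse follows from $P\sqsubseteq T$, and the last claim from (1). □

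## 4. The Size of the LCS

We first prove the lower bound and compare it with the total case. We then give a matching upper bound and identify some tasks that remain polynomial.

### 4.1 A Lower Bound

For attributes $a,b$, define

$$
\begin{aligned}
A_1&:=\varepsilon\downarrow a,& A_{i+1}&:=(\varepsilon\downarrow a)\sqcap\forall b.A_i,& C_m&:=(\varepsilon\downarrow b^m)\sqcap A_m,\\
D_0&:=\varepsilon\downarrow b,& D_{i+1}&:=(\varepsilon\downarrow b)\sqcap\forall a.D_i.
\end{aligned}
$$

The sizes of $C_m$ and $D_k$ are $O(m)$ and $O(k)$. The graph of $C_m$ is a $b$-cycle of length $m$ with an $a$-loop at every node. Read as an interpretation, this cycle consists of instances of $C_m$. The graph of $D_k$ has $k+1$ layers, each a single node with a $b$-loop, joined by r-edges labeled $a$.

**Theorem 1** *For $m,k\ge1$, every CLASSIC⁻ description equivalent to $lcs(C_m,D_k)$ has size $\Omega(m^k)$.*

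**Proof.** Let $L$ be such a description, and let

$$W:=\{b^{i_1}a\,b^{i_2}a\cdots b^{i_k}a\mid 0\le i_1,\dots,i_k<m\}.$$

For $w\in W$, the description $\forall w.(b\downarrow b)$ subsumes $C_m$ and $D_k$, and therefore $L$. All chains over $\{a,b\}$ are defined on the cycle, so $L\not\sqsubseteq\forall x.\bot$ for every such chain $x$. By Fact 2, each $w\in W$ has a trace in $G_L$. We show that these $m^k$ traces end in distinct nodes. The theorem then follows from Fact 1.

Suppose that the traces of distinct $w,w'\in W$ end in the same node. Since the layers form a tree, both traces use the same r-edges. Thus

$$w=y_0r_1y_1\cdots r_ly_l\qquad\text{and}\qquad w'=y'_0r_1y'_1\cdots r_ly'_l,$$

where the $r_i$ are the labels of these r-edges, and $y_i,y'_i$ label paths of a-edges with the same start and the same end. Take the first $i$ with $y_i\ne y'_i$, and let $x$ be the common prefix preceding these two factors. By Fact 2, the description $\forall x.(y_i\downarrow y'_i)$ subsumes $L$. Hence it subsumes both $C_m$ and $D_k$.

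Let $j$ be the number of occurrences of $a$ in $x$. On $\{0,\dots,j\}$, interpret $b$ as the identity and $a$ as the successor function, undefined at $j$. Then $0$ is an instance of $D_k$, and its $x$-value is $j$. So $y_i$ and $y'_i$ are defined at $j$, which means that they contain no $a$.

Being factors of words in $W$, they are thus distinct powers of $b$ with exponents below $m$. But then $\forall x.(y_i\downarrow y'_i)$ fails on the cycle, a contradiction. □

For total attributes, the same pair is harmless.

**Proposition 1** *With total attributes, $lcs_t(C_m,D_k)$ exists and has size polynomial in $m$ and $k$.*

**Proof.** Since $\forall w.(u\downarrow v)\equiv_t wu\downarrow wv$, both inputs can be written in $\mathcal S$. Their graphs are then the cycle and an $a$-path of $k+1$ nodes with $b$-loops. The product $G$ of these graphs has $m(k+1)$ nodes.

The *completion* of a graph supplies each missing edge by attaching a new infinite tree. By Corollary 5 of KB, the product of the two completions represents the lcs for total attributes in $\mathcal S$. Consider a node of this product outside $G$. Its second component is a tree node, and so has exactly one incoming edge. Its first component has at most one incoming edge with each label. The node therefore has exactly one incoming edge. Hence the product of the completions is $G$ with trees attached, which is t-equivalent to $G$.

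It remains to see that CLASSIC⁻ offers no better common subsumer. Every description is t-equivalent to a conjunction of equalities and descriptions $\forall w.Z$, where $Z$ is a concept name or a restriction on a role. If $C_m\sqsubseteq_t\forall w.Z$, then $Z\equiv_t\top$. Indeed, given any individual, we can add a copy of the cycle whose members have the concept names and role fillers of that individual and are fixed by all attributes other than $b$. □

### 4.2 An Upper Bound

The quantity that controls the size of the product is the depth.

**Theorem 2** *Let $G_1,G_2$ be canonical graphs of size at most $s$, where $s\ge2$, whose depths sum to at most $\delta$. Then $G_1\times G_2$ has depth at most $\delta$ and size at most $s^{2\delta+3}$. It can be computed in time polynomial in this bound and the input.*

**Proof.** If one factor is incoherent, the claim is clear. Otherwise, each node, edge, or concept name of the outermost layer, including its r-edges, arises from a distinct pair of such items in $G_1$ and $G_2$. There are at most $s^2$ pairs.

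Each r-edge leads to a product $G'_1\times G'_2$ in which at least one $G'_i$ is nested in $G_i$. The sum of the depths has therefore decreased, which proves the bound on the depth. The largest possible size $f(\delta)$ satisfies $f(0)\le s^2$ and $f(\delta)\le s^2+s^2f(\delta-1)$. Hence

$$f(\delta)\le s^2+s^4+\dots+s^{2\delta+2}\le s^{2\delta+3}.$$

Each layer is constructed in polynomial time. □

Taking $m=k$ in Theorem 1 shows that the resulting bound is tight.

**Corollary 1** *For two CLASSIC⁻ descriptions of size at most $n$, the worst-case size of a smallest description of their lcs is $2^{\Theta(n\log n)}$. If the depths of their canonical graphs are bounded by a constant, the lcs can be computed in polynomial time.*

Theorem 1 with $k$ fixed shows that the degree of this polynomial must grow linearly with the depth.

The product is large only because it repeats itself. Recall that an *acyclic terminology* is a list of definitions of new concept names, each of which may use the names defined before it.

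**Proposition 2** *An acyclic terminology defining $lcs(C,D)$ can be computed in polynomial time. Given $C$, $D$, and $F$, both $lcs(C,D)\sqsubseteq F$ and $F\sqsubseteq lcs(C,D)$ can be decided in polynomial time.*

**Proof.** Each product in the recursive construction of $G_C\times G_D$ is determined by the roots of its two factors, so there are only quadratically many. Give each a name. Define it by translating its outermost layer, with names in place of the nested products. If one factor is incoherent, translate the other factor instead. The definitions are acyclic because each reference moves at least one root to a deeper layer.

The first subsumption holds iff $C\sqsubseteq F$ and $D\sqsubseteq F$. For the second, run the recursion of Fact 2, expanding names when they are met. Store its answer for each pair consisting of a subterm of the terminology and a node of $G_F$ or $G_\top$. □

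## 5. Reasoning with the LCS

Proposition 2 might suggest that abbreviations solve the problem. In this section we show that they do not, once the lcs is conjoined with anything else. We first encode computations in large trees of equalities. We then build these trees with one lcs, and much deeper ones with nested lcs operations. Throughout, the set of attributes is part of the input.

### 5.1 Computing with Same-as Equalities

Let $B$ be a finite nonempty set of attributes. An $\mathcal S$-description $\Gamma$ is *branching* if $\Gamma\sqsubseteq\tau\downarrow\tau$ for all $\tau\in B$.

**Definition 4** *For a branching $\Gamma$ and an $\mathcal S^\forall$-description $\Lambda$, let*

$$T_0(\Gamma,\Lambda):=\Lambda,\qquad T_{N+1}(\Gamma,\Lambda):=\Gamma\sqcap\prod_{\tau\in B}\forall\tau.T_N(\Gamma,\Lambda).$$

At an instance of $T_N(\Gamma,\Lambda)$, every chain $w\in B^*$ of length at most $N$ is defined. Its value satisfies $\Gamma$ if $|w|<N$, and $\Lambda$ if $|w|=N$.

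A *queue machine* $M$ has an alphabet $B$ with a blank $\#$, a finite set of states including $q_0$ and $q_f$, and finitely many rules

$$(q,\tau)\to(q_1,\sigma_1),(q_2,\sigma_2).$$

For a given $N$, its configurations are the pairs $(q,x)$ with $x\in B^{N+1}$. The *accepting* configurations form the least set that contains all $(q_f,x)$ and is closed under the rules. The rule above makes $(q,w\tau)$ accepting whenever $(q_1,\sigma_1w)$ and $(q_2,\sigma_2w)$ are. We say that $M$ *$N$-accepts* if $(q_0,\#^{N+1})$ is accepting.

This is an alternating Turing machine on a circular tape of $N+1$ cells whose head always moves in the same direction. A move in the other direction can be simulated by marking cells and traveling around the tape, and the input can be stored in the states. Alternating polynomial and exponential space equal EXPTIME and 2EXPTIME, respectively (Chandra, Kozen, & Stockmeyer, 1981). Hence deciding whether a given $M$ $N$-accepts is EXPTIME-hard for $N\ge1$ in unary, and 2EXPTIME-hard for $N=2^k$ with $k$ in unary.

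The next lemma uses two known ideas. Lutz (1999) connected the leaves of an exponentially large tree by equalities imposed level by level. Dwork, Kanellakis, and Mitchell (1984) represented truth values by the identification of two nodes in their study of unification.

**Lemma 4** *From $M$ one can compute in polynomial time $\mathcal S$-descriptions $\Theta,\Gamma,\Lambda$, with $\Gamma$ branching, and an equality $F$ such that, for every $N$,*

$$\Theta\sqcap T_N(\Gamma,\Lambda)\sqsubseteq F\quad\text{iff}\quad M\ N\text{-accepts}.$$

**Proof.** Besides the letters of $B$, we use attributes $f_\sigma$ for $\sigma\in B$, attributes $t_q$ for the states, attributes $g_R,h_R$ for the rules, and an attribute $\iota$. For a rule $R$ of the form displayed above, let

$$\Lambda_R:=(f_{\sigma_1}t_{q_1}g_R\downarrow\tau t_q)\sqcap(f_{\sigma_1}g_R\downarrow f_{\sigma_2}t_{q_2}h_R)\sqcap(f_{\sigma_2}h_R\downarrow\tau).$$

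Define

$$
\begin{aligned}
\Theta&:=\prod_{\sigma\in B}(f_\sigma\downarrow\sigma),\\
\Gamma&:=(\iota\downarrow\#\iota)\sqcap\prod_{\sigma,\tau\in B}(\tau f_\sigma\downarrow f_\sigma\tau),\\
\Lambda&:=(\iota\downarrow\#)\sqcap\prod_{\tau\in B}(\tau t_{q_f}\downarrow\tau)\sqcap\prod_R\Lambda_R,\\
F&:=\iota t_{q_0}\downarrow\iota.
\end{aligned}
$$

For the if direction, fix an instance of $\Theta\sqcap T_N(\Gamma,\Lambda)$, and write $[u]$ for the value of a chain $u$ at it. For $w\in B^*$ with $|w|\le N$ we have $[wf_\sigma]=[\sigma w]$. This holds for $w=\varepsilon$ by $\Theta$, and $\Gamma$ gives the induction step

$$[w\tau f_\sigma]=[wf_\sigma\tau]=[\sigma w\tau].$$

Similarly, $[\iota]=[\#^N\iota]=[\#^{N+1}]$.

We claim that $[xt_q]=[x]$ whenever $(q,x)$ is accepting. For $q=q_f$ this is part of $\Lambda$. Suppose that $(q,w\tau)$ is accepting by rule $R$ and that the claim holds for its two successors. Then $\Lambda_R$ at $[w]$ gives

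$$[w\tau t_q]=[\sigma_1wt_{q_1}g_R]=[\sigma_1wg_R]=[\sigma_2wt_{q_2}h_R]=[\sigma_2wh_R]=[w\tau].$$

Applying the claim to $(q_0,\#^{N+1})$ yields $F$.

For the only-if direction we construct an interpretation. Its individuals are the words over $B$ of length at most $N+1$, together with the non-accepting configurations. For $|w|\le N$, put

$$\tau(w):=w\tau,\qquad f_\sigma(w):=\sigma w,\qquad\iota(w):=w\#^{N+1-|w|}.$$

For $x\in B^{N+1}$, put $t_q(x):=x$ if $(q,x)$ is accepting, and $t_q(x):=(q,x)$ otherwise.

For a rule $R$ and $w\in B^N$, write $x=w\tau$ and $x_i=\sigma_iw$. Let $y:=t_q(x)$ if $(q_1,x_1)$ is accepting, and $y:=x$ otherwise. Put

$$g_R(t_{q_1}(x_1)):=t_q(x),\qquad g_R(x_1):=y,\qquad h_R(t_{q_2}(x_2)):=y,\qquad h_R(x_2):=x.$$

We check that these assignments are consistent. Each argument determines $w$, so different words $w$ do not interfere. The two arguments of $g_R$ coincide only if $(q_1,x_1)$ is accepting, and then $y=t_q(x)$. The two arguments of $h_R$ coincide only if $(q_2,x_2)$ is accepting. In that case, either $(q_1,x_1)$ is not accepting and $y=x$, or $(q,x)$ is accepting and $y=t_q(x)=x$.

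All other values are undefined. By construction, the individual $\varepsilon$ is an instance of $\Theta\sqcap T_N(\Gamma,\Lambda)$. It is an instance of $F$ only if $(q_0,\#^{N+1})$ is accepting. □

### 5.2 A Single LCS

Iterating Lemma 2 produces a tree whose levels are separated by an attribute $z$ that need not have a value. We build two such trees, with separators $z_1$ and $z_2$, and let each supply the values missing in the other.

**Theorem 3** *Given CLASSIC⁻ descriptions $C,D,E,F$, deciding $E\sqcap lcs(C,D)\sqsubseteq F$ is EXPTIME-complete. Hardness holds even if $C$ and $D$ belong to $\mathcal S^\forall$, $E$ is the fixed equality $p_1\downarrow p_2$, and $F$ is a single equality.*

**Proof.** For membership, compute the lcs by Theorem 2 and apply Fact 2.

For hardness, let $M$ and $N\ge1$ be given, with $N$ in unary. Take $\Theta,\Gamma,\Lambda$ from Lemma 4, and let $\Sigma$ be the set of attributes used there. Let $z_1,z_2,p_1,p_2$ be new. For $j=1,2$, put

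$$H^j:=\Gamma\sqcap\prod_{\tau\in B}(\tau\downarrow\tau z_{3-j}),\qquad U^j:=U_{\Sigma\cup\{z_{3-j}\}},$$

and define

$$
\begin{aligned}
C^j_0&:=\Lambda,& C^j_{i+1}&:=H^j\sqcap link(B,z_j,C^j_i),\\
D^j_0&:=U^j,& D^j_{i+1}&:=U^j\sqcap\forall z_j.D^j_i,\\
Y^j_0&:=\Lambda,& Y^j_{i+1}&:=H^j\sqcap\prod_{\tau\in B}\forall\tau z_j.Y^j_i.
\end{aligned}
$$

By (1), Lemma 2, and induction, $lcs(C^j_i,D^j_i)\equiv Y^j_i$. Using $\Theta\sqcap H^j$ in the last application of Lemma 2 gives $lcs(\Theta\sqcap C^j_N,D^j_N)\equiv\Theta\sqcap Y^j_N$. Now let

$$C:=\prod_{j=1,2}\forall p_j.(\Theta\sqcap C^j_N),\qquad D:=\prod_{j=1,2}\forall p_j.D^j_N.$$

Both have polynomial size, since $C^j_{i+1}$ and $D^j_{i+1}$ contain their predecessors only once. By Lemma 1,

$$lcs(C,D)\equiv\prod_{j=1,2}\forall p_j.(\Theta\sqcap Y^j_N).$$

We claim that $M$ $N$-accepts iff

$$(p_1\downarrow p_2)\sqcap lcs(C,D)\ \sqsubseteq\ p_1\iota t_{q_0}\downarrow p_1\iota. \tag{2}$$

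At an instance of $H^1\sqcap H^2$, the value of each $\tau\in B$ is fixed by both $z_1$ and $z_2$. By induction, $Y^1_i\sqcap Y^2_i\sqsubseteq T_i(\Gamma,\Lambda)$. So every instance of the left side of (2) has a $p_1$-value in $\Theta\sqcap T_N(\Gamma,\Lambda)$. If $M$ $N$-accepts, Lemma 4 gives (2).

Otherwise, Lemma 4 provides an instance of $\Theta\sqcap T_N(\Gamma,\Lambda)$ that violates $\iota t_{q_0}\downarrow\iota$. Interpreting $z_1,z_2,p_1,p_2$ as the identity makes it a counterexample to (2). □

Since P $\ne$ EXPTIME, the following consequence is unconditional.

**Corollary 2** *No representation of $lcs(C,D)$ that is computable in polynomial time allows $E\sqcap lcs(C,D)\sqsubseteq F$ to be decided in polynomial time.*

### 5.3 Nested LCS Operations

An *lcs expression* is built like a description, with $lcs(\cdot,\cdot)$ as an additional binary constructor. Evaluating it from the inside out yields a description that is unique up to equivalence. An *$\mathcal S^\forall$-expression* uses only $lcs$ and the constructors of $\mathcal S^\forall$.

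We show that four lcs operations suffice to double the height of a tree. The smaller tree must occur only once in the expression, since otherwise iteration would give expressions of exponential size.

**Lemma 5** *Let $\Gamma$ and $\Lambda$ be as in Definition 4, both over $\Sigma$. One can construct a branching $\Gamma'$ and an $\mathcal S^\forall$-description $\Lambda'$, both over a set $\Sigma'$, with*

$$|\Gamma'|\le|\Gamma|+O(|B|),\qquad|\Lambda'|\le|\Lambda|+O(1),\qquad|\Sigma'|=|\Sigma|+5,$$

*and an $\mathcal S^\forall$-expression $\Phi[\cdot]$ of size $O(|\Sigma|)$ with one occurrence of a placeholder, such that for all $N\ge1$*

$$\Phi[T_N(\Gamma',\Lambda')]\equiv T_{2N}(\Gamma,\Lambda).$$

**Proof.** We make three copies of the smaller tree and activate a different leaf condition in each. The leaves of the first copy point, by an attribute $z$, to the root of the third. Lemma 2 then gives each leaf its own copy of the third tree. Finally, the second copy forces $z$ to be the identity at the leaves.

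Let $c,z,y,e_1,e_2,e_3,p_1,p_2,p_3$ be new attributes, and let $j$ range over $1,2,3$. Put $\Sigma':=\Sigma\cup\{c,z,e_1,e_2,e_3\}$ and

$$\Lambda_1:=z\downarrow c,\qquad\Lambda_2:=\varepsilon\downarrow z,\qquad\Lambda_3:=\Lambda,\qquad\Lambda':=\prod_j\forall e_j.\Lambda_j,$$

$$\Gamma^c:=\Gamma\sqcap\prod_{\tau\in B}(\tau c\downarrow c),\qquad\Gamma':=\Gamma^c\sqcap\prod_j\prod_{\tau\in B}(\tau e_j\downarrow e_j\tau).$$

Let $P_0:=T_N(\Gamma',\Lambda')$, $V:=\{p_1,p_2,p_3\}$, and $H_0:=\prod_j(p_j\downarrow p_j)$. We define $\Phi[P_0]:=P_4$, where

$$
\begin{aligned}
P_1&:=lcs\big(H_0\sqcap link(V,y,P_0),\ \ U_V\sqcap\forall y.U_{\Sigma'}\big),\\
P_2&:=lcs\Big(P_1\sqcap\prod_j\forall p_j.U_{\{y,e_j\}},\ \ \prod_j\forall p_j.U_{\Sigma\cup\{c,z\}}\Big),\\
P_3&:=lcs\big(P_2\sqcap(p_1c\downarrow p_3),\ \ \forall p_1.(U_\Sigma\sqcap\forall z.U_\Sigma)\sqcap\forall p_2.U_{\Sigma\cup\{z\}}\big),\\
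P_4&:=lcs\big(P_3\sqcap U_{\{p_1,p_2\}},\ \ U_\Sigma\big).
\end{aligned}
$$

The size bounds are immediate. We evaluate the four operations in turn.

1. By Lemma 2 and (1), $P_1\equiv H_0\sqcap\prod_j\forall p_jy.P_0$.

2. The first argument of $P_2$ is therefore equivalent to $H_0\sqcap\prod_j\forall p_j.(P_0\sqcap U_{\{y,e_j\}})$. We show that $P_0\sqcap U_{\{y,e_j\}}$ is a conservative extension of $T_N(\Gamma^c,\Lambda_j)$ relative to $\Sigma\cup\{c,z\}$.

   If $e_j$ fixes the root, the equalities $\tau e_j\downarrow e_j\tau$ force it to fix every node of the tree. Hence $\Lambda_j$ holds at the leaves. Conversely, take an instance of $T_N(\Gamma^c,\Lambda_j)$. Add an individual $*$ fixed by all attributes, so that $*$ satisfies every $\mathcal S^\forall$-description. Interpret $y$ and $e_j$ as the identity, and the other two $e_i$ as the constant function with value $*$. The instance now satisfies $P_0\sqcap U_{\{y,e_j\}}$.

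   Lemmas 1 and 3 give $P_2\equiv\prod_j\forall p_j.T_N(\Gamma^c,\Lambda_j)$.

3. Write $H:=T_N(\Gamma,\top)$ and $T:=T_N(\Gamma,\Lambda)$. We show that, relative to $\Sigma\cup\{z,p_1,p_2\}$, the first argument of $P_3$ is a conservative extension of

   $$Q:=(p_1\downarrow p_1)\sqcap\forall p_1.\big(H\sqcap link(B^N,z,T)\big)\sqcap\forall p_2.T_N(\Gamma,\Lambda_2).$$

   At an instance of that argument, every $w\in B^N$ satisfies $[p_1wz]=[p_1wc]=[p_1c]=[p_3]$, and $[p_3]$ is an instance of $T$. So $Q$ holds. Conversely, given an instance of $Q$, interpret both $c$ and $p_3$ as the constant function whose value is the common value of the chains $p_1wz$.

   Since $\Gamma$ is branching, $H$ is equivalent to the $\mathcal S$-description consisting of all $wu\downarrow wv$ with $u\downarrow v$ in $\Gamma$, $w\in B^*$, and $|w|<N$. Thus Lemmas 3, 1, and 2 apply, and together with (1) they give

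   $$P_3\equiv\forall p_1.\Big(H\sqcap\prod_{w\in B^N}\forall wz.T\Big)\sqcap\forall p_2.T_N(\Gamma,\Lambda_2).$$

4. At an instance of $P_3\sqcap U_{\{p_1,p_2\}}$ we have $[wz]=[w]$ for all $w\in B^N$. Hence it satisfies $H\sqcap\prod_{w\in B^N}\forall w.T$, which is equivalent to $T_{2N}(\Gamma,\Lambda)$. Conversely, an instance of $T_{2N}(\Gamma,\Lambda)$ satisfies $P_3\sqcap U_{\{p_1,p_2\}}$ once $z,p_1,p_2$ are interpreted as the identity. By Lemma 3, $P_4\equiv T_{2N}(\Gamma,\Lambda)$. □

**Theorem 4**

1. *Every lcs expression can be evaluated in doubly exponential time.*
2. *There are $\mathcal S^\forall$-expressions of size $O(k^2)$ for which every equivalent CLASSIC⁻ description has size $\Omega(2^{2^k})$.*
3. *Subsumption between lcs expressions is 2EXPTIME-complete. Hardness holds even for subsumption of an $\mathcal S^\forall$-expression by a single equality.*

**Proof.** For the first claim, evaluate an expression of size $n$ on graphs, making the graph canonical after each operation. A conjunction has at most the larger depth of its arguments, a value restriction adds at most one, and a product has at most the sum. So the depth of a subexpression is at most the number of value and number restrictions in it.

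By Theorem 2, one operation therefore turns a size bound $s\ge2$ into at most $s^{2n+3}$. There are at most $n$ operations, so all graphs have size at most $O(n)^{(2n+3)^n}$. This proves the first claim and, with Fact 2, membership in the third.

Now apply Lemma 5 $k$ times, and write out the remaining tree of height one. In time polynomial in $k$, $|\Gamma|$, and $|\Lambda|$, we obtain an $\mathcal S^\forall$-expression equivalent to $T_{2^k}(\Gamma,\Lambda)$. Conjoining it with $\Theta$ and using Lemma 4 with $N=2^k$ proves hardness.

For the second claim, take $B=\{a,b\}$, $\Gamma=(a\downarrow a)\sqcap(b\downarrow b)$, and $\Lambda=\top$. The expression then has size $O(k^2)$. Let $L$ be an equivalent description. For every $w\in B^{2^k}$ we have $L\sqsubseteq w\downarrow w$, while the full binary tree shows that $L\not\sqsubseteq w\downarrow w'$ for $w\ne w'$. By Fact 2, these $2^{2^k}$ chains lead to distinct nodes of $G_L$. Fact 1 completes the proof. □

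Suppose instead that each $lcs$ in an $\mathcal S^\forall$-expression is read as a disjunction. Conjunctions and value restrictions on attributes distribute over disjunction. The expression is therefore equivalent to the disjunction of all descriptions obtained by choosing one argument at each occurrence. To refute subsumption by a description $F$, one guesses these choices and applies Fact 2. Before vivification, then, the problem is in coNP.

## 6. Conclusion

Partial attributes guarantee that the lcs exists in CLASSIC⁻, but they do not keep it small. When one description shares a value between several chains and the other allows that value to be missing, the lcs has to repeat everything it says about the value. For two descriptions this leads to size $2^{\Theta(n\log n)}$ in the worst case, on inputs whose lcs for total attributes is polynomial. Together with the exponential examples of Küsters and Borgida for total attributes, this shows that neither semantics is uniformly the more economical one.

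The repetition can be hidden by abbreviations, but a single further equality turns it into computation. Reasoning with one conjoined lcs is EXPTIME-complete, and reasoning with nested ones is 2EXPTIME-complete. A system that uses the lcs to avoid the cost of disjunction therefore needs a restriction beyond partiality. For a single lcs of two descriptions, a bound on the depth of their canonical graphs suffices.

## References

Baader, F., Küsters, R., & Molitor, R. (1999). Computing least common subsumers in description logics with existential restrictions. In *Proceedings of IJCAI-99*.

Baader, F., & Turhan, A.-Y. (2002). On the problem of computing small representations of least common subsumers. In *Proceedings of KI 2002*.

Borgida, A., & Etherington, D. (1989). Hierarchical knowledge bases and efficient disjunctive reasoning. In *Proceedings of KR'89*.

Borgida, A., & Patel-Schneider, P. (1994). A semantics and complete algorithm for subsumption in the CLASSIC description logic. *Journal of Artificial Intelligence Research, 1*, 277–308.

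Chandra, A., Kozen, D., & Stockmeyer, L. (1981). Alternation. *Journal of the ACM, 28*(1), 114–133.

Cohen, W., Borgida, A., & Hirsh, H. (1992). Computing least common subsumers in description logics. In *Proceedings of AAAI-92*.

Cohen, W., & Hirsh, H. (1994). The learnability of description logics with equality constraints. *Machine Learning, 17*, 169–199.

Dwork, C., Kanellakis, P., & Mitchell, J. (1984). On the sequential nature of unification. *Journal of Logic Programming, 1*(1), 35–50.

Frazier, M., & Pitt, L. (1996). CLASSIC learning. *Machine Learning, 25*, 151–193.

Küsters, R., & Borgida, A. (2001). What's in an attribute? Consequences for the least common subsumer. *Journal of Artificial Intelligence Research, 14*, 167–203. Also arXiv:1106.0238.

Lutz, C. (1999). Complexity of terminological reasoning revisited. In *Proceedings of LPAR'99*, LNAI 1705.
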